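# The cube-root law for depth trimmed and least median of squares regression in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth trimmed least squares (LST) discards the residuals lying more than $\alpha$ MADs from their median and minimizes the sum of squares of the others. With or without a penalty, it has been proposed as an efficient substitute for least trimmed squares. This article studies its accuracy on clean Gaussian data for every $\alpha>1$.

If the dimension $p$ tends to infinity and $p/n\to0$, the squared error is $(\tfrac38+o_P(1))A^2\sigma^2(p/n)^{2/3}$ with an explicit constant $A$. The same law holds for least median of squares and for a general class of criteria with jumps. The factor $3/8$ is common to the class and comes from the ground state of a spherical spin glass. Linear contrasts are asymptotically normal at the rate $n^{-1/3}p^{-1/6}$. For fixed $p$ the rate is $n^{-1/3}$, contrary to published root-$n$ claims.

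When $p\ge 2n$ and $k$ coefficients are nonzero, no tuning of the $\ell_1$-penalized LST gives an error of smaller order than $(k/(n\log^2p))^{1/3}$, and every accurate tuning selects mostly irrelevant variables.

**Key words and phrases:** depth trimmed residuals, least median of squares, cube-root asymptotics, growing dimension, Parisi formula, variable selection.

**Running title:** the cube-root law in high dimensions

## 1 Introduction

**Trimmed regression, the setting.** We observe independent pairs
$$y_i=x_i'\beta_0+\sigma e_i,\qquad x_i\sim N(0,\Sigma),\quad e_i\sim N(0,1),\qquad i=1,\dots,n,\tag{1}$$
where $x_i\in\mathbb R^p$ is independent of $e_i$, $\sigma>0$, and $\Sigma$ is nonsingular. Write $X$ for the design matrix and $\|\cdot\|$ for the Euclidean norm. For a residual vector $r\in\mathbb R^n$ put
$$Q(r)=\frac1n\sum_{i=1}^n r_i^2\,1\big(|r_i-\mathrm{Med}(r)|\le\alpha\,\mathrm{MAD}(r)\big),\qquad Q_{lms}(r)=\big(\mathrm{Med}_i\,r_i^2\big)^{1/2},\tag{2}$$
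where $\mathrm{MAD}(r)$ is the median of the $|r_i-\mathrm{Med}(r)|$. We use (2) also when the MAD vanishes.

The LST estimator of Zuo and Zuo [ZZ22] minimizes $Q(y-X\beta)$. The least median of squares (LMS) estimator of Rousseeuw [R84] minimizes $Q_{lms}(y-X\beta)$. For $p>n$, Zuo [Z23] adds an elastic net penalty to $Q$, following the sparse least trimmed squares (LTS) of [ACG13]. We study its lasso case,
$$\widehat\beta_\lambda=\arg\min_\beta\big\{Q(y-X\beta)+\lambda\|\beta\|_1\big\}.\tag{3}$$

The case for LST rests on efficiency. The definition allows any $\alpha\ge1$. The default $\alpha=1$ keeps half of the data, and larger values keep more. Root-$n$ consistency and asymptotic normality are asserted for $\alpha\geq1$ in [ZZ22, Z22]. The estimation error and the support recovery of (3) are posed as open questions in Section 8 of [Z23].

However, $Q$ is discontinuous, contrary to Lemma 2.2(iii) of [ZZ22]. For $r=(-1,-1,0,1,t)$ with $t>1$ one has $Q(r)=(3+t^21(t\le\alpha))/5$. An infimum may therefore fail to be attained, and by a *minimizer* we always mean a limit point of a minimizing sequence.

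**Cube-root estimators, the state of the art.** Jumps in a criterion typically lead to the rate $n^{-1/3}$, as Chernoff [C64] found for the mode. Kim and Pollard [KP90] gave the general theory for fixed $p$. They and Davies [D90] treated LMS.

For growing $p$, Mukherjee, Banerjee and Ritov [MBR21] obtained rates of order $(p/n)^{1/3}$, up to logarithmic factors, for the maximum score estimator. We know of no earlier result giving the exact asymptotic error of a cube-root estimator in growing dimension.

This leaves three questions. **(i)** What replaces the Kim–Pollard theorem when $p\to\infty$? **(ii)** How accurate are LST and LMS? **(iii)** Can a penalty give LST the accuracy and the variable selection of the lasso?

This article answers (i) for Gaussian designs and criteria with a jump expansion, in the whole range $p=o(n)$. It answers (ii), with exact constants, for LMS and for LST with any $\alpha>1$. For the same $\alpha$ it answers (iii) in the negative, even when $\lambda$ is chosen from the data.

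Section 2 gives the general law, and Section 3 applies it to LST and LMS. Section 4 treats the penalized estimator. Section 5 discusses the scope of the results. The Appendix contains all proofs.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha$ or, in Section 2, on the error density and the parameters of the expansion. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

## 2 A cube-root law in growing dimension

In this section $p/n\to0$, and
$$\delta=(p/n)^{1/3},\qquad \Lambda=\log(n/p).$$
We take $x_i\sim N(0,I_p)$. The errors $e_i$, independent of the $x_i$, may have any bounded Lipschitz density $f$. The parameter $\theta$ stands for $\beta-\beta_0$.

**The limiting field**

Let $B_p$ be Lévy's Brownian motion on $\mathbb R^p$. This is the continuous centered Gaussian process with $B_p(0)=0$ and $E(B_p(s)-B_p(t))^2=\|s-t\|$. Put
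$$m_p=p^{-1/2}\,E\sup_{\|t\|\le1}B_p(t).$$

**Lemma 2.1** As $p\to\infty$, $m_p\to m_\infty:=(27/2)^{1/4}$.

**Proof:** given in the Appendix. ∎

**Criteria with jumps**

Define the residual empirical process
$$E_n(\theta,b)=\frac1n\sum_{i=1}^n\big[1(e_i-x_i'\theta\le b)-P(e_i-x_i'\theta\le b)\big].$$
Fix finitely many distinct points $b_j$ and real numbers $J_j$, and set
$$Y_n(t)=\delta^{-2}\sum_jJ_j\big[E_n(\delta t,b_j)-E_n(0,b_j)\big],\qquad v=\sqrt{2/\pi}\,\sum_jJ_j^2f(b_j).$$

**Definition** A random criterion $C_n(\theta)$ has a *jump expansion*, with curvature $\kappa>0$ and jumps $J_j$ at $b_j$, if the following hold.

- (J1) With probability tending to one, $C_n(\theta)\le C_n(0)+\delta^2$ implies $\|\theta\|\le\delta\Lambda$.
- (J2) $\sup_{\|t\|\le\Lambda}\big|\delta^{-2}[C_n(\delta t)-C_n(0)]-\kappa\|t\|^2-Y_n(t)\big|\to0$ in probability.

For $0<r\le\Lambda$, let $\mathcal N_r$ be a $\Lambda^{-2}$-net of the ball $\{\|t\|\le r\}$ that contains $0$ and has at most $(3\Lambda^3)^p$ points. Put $M_n(r)=\max_{t\in\mathcal N_r}(-Y_n(t))$.

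**Lemma 2.2** Uniformly in $0<r\le\Lambda$,

- (i) $\sup_{\|t\|\le r}(-Y_n(t))=M_n(r)+o_P(1)$;
- (ii) $EM_n(r)=m_p\sqrt{vr}+o(1)$;
- (iii) $\mathrm{Var}\,M_n(r)\le C(1+r)/p$.

**Proof:** given in the Appendix. ∎

**Theorem 2.1** Let $\widehat\theta$ minimize a criterion that has a jump expansion with $v>0$. Put $A=(v/\kappa^2)^{1/3}$.

(i) If $p$ is fixed, then $n^{1/3}\widehat\theta$ converges in distribution to $A\,T_p$, where $T_p=\arg\min_t\{\|t\|^2+B_p(t)\}$ is nonzero almost surely.

(ii) If $p\to\infty$ and $p/n\to0$, then
$$(n/p)^{2/3}\,\|\widehat\theta\|^2\ \longrightarrow\ \tfrac38A^2\qquad\text{in probability.}$$

Both statements also hold for any $\widehat\theta$ with $C_n(\widehat\theta)\le\inf C_n+o_P(\delta^2)$.

**Proof:** given in the Appendix. ∎

**Remarks 2.1**

**(i)** Part (i) is of Kim–Pollard type. Part (ii) is the new statement, and it needs no relation between $p$ and $n$ beyond $p=o(n)$.

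**(ii)** Minimizing a parabola plus a Gaussian field with isotropic increments is a known problem in physics. It was analyzed by the replica method in [MP92, FS07] and related rigorously to spin glasses in [K12]. We deduce Lemma 2.1 from the zero-temperature Parisi formula of [CS17, JT17].

**(iii)** Lemma 2.2 applies Lindeberg's method to a soft maximum, as in [Ch05]. The idea that a sparse random optimization problem inherits its constant from a spin glass appears in [DMS17]. Averaging the Taylor remainders under the Gibbs measure is what allows every $p=o(n)$.

## 3 The error of LST and LMS

**Expansion of the criteria**

We return to normal errors. Let $q=\Phi^{-1}(3/4)$ and
$$\kappa_\alpha=\int_{-\alpha q}^{\alpha q}u^2\phi(u)\,du .$$

**Lemma 3.1** Let $\Sigma=I_p$, $p/n\to0$ and $\alpha>1$.

(i) The criterion $Q(e-X\theta)$ has a jump expansion with curvature $\kappa_\alpha$. Its jumps are $\pm(\alpha q)^2$ at $\pm\alpha q$ and $\mp\alpha^3q^2\phi(\alpha q)/\phi(q)$ at $\pm q$.

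(ii) The criterion $Q_{lms}(e-X\theta)$ has a jump expansion with curvature $q/2$ and jumps $\mp1/(2\phi(q))$ at $\pm q$.

**Proof:** given in the Appendix. ∎

The corresponding constants $A$ are given by
$$A_\alpha^3=\sqrt{\frac8\pi}\;\frac{(\alpha q)^4\phi(\alpha q)}{\kappa_\alpha^2}\Big(1+\frac{\alpha^2\phi(\alpha q)}{\phi(q)}\Big),\qquad A_{lms}^3=\frac{4e^{q^2/2}}{q^2}.$$

**The exact error**

**Theorem 3.1** In model (1), let $\widehat\beta$ be the LST estimator with $\alpha>1$ and $A=A_\alpha$, or the LMS estimator and $A=A_{lms}$.

(i) For fixed $p$, $n^{1/3}\Sigma^{1/2}(\widehat\beta-\beta_0)\to\sigma A\,T_p$ in distribution.

(ii) If $p\to\infty$ and $p/n\to0$, then
$$(\widehat\beta-\beta_0)'\Sigma(\widehat\beta-\beta_0)=\big(\tfrac38+o_P(1)\big)A^2\sigma^2\,(p/n)^{2/3}.$$

(iii) In case (ii), suppose ties between minimizers are broken equivariantly, with randomization allowed. Then for all nonrandom $a=a_n\neq0$,
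$$n^{1/3}p^{1/6}\,\frac{a'(\widehat\beta-\beta_0)}{\sigma\sqrt{a'\Sigma^{-1}a}}\ \longrightarrow\ N\big(0,\tfrac38A^2\big)\qquad\text{in distribution.}$$

**Proof:** Put $\theta=\Sigma^{1/2}(\beta-\beta_0)/\sigma$. Both criteria are homogeneous, so this reduces the problem to $\Sigma=I_p$ and $\sigma=1$. Parts (i) and (ii) then follow from Lemma 3.1 and Theorem 2.1. In (iii) the law of $\widehat\theta$ is rotation invariant. Hence $\sqrt p\,u'\widehat\theta/\|\widehat\theta\|\to N(0,1)$ for any nonrandom unit vectors $u$, and (ii) completes the proof. ∎

| Estimator | LST, $\alpha=1.5$ | LST, $\alpha=2$ | LST, $\alpha=3$ | LMS |
|---|---|---|---|---|
| $\sqrt{3/8}\,A$ | 1.81 | 1.57 | 1.12 | 1.36 |

Table 1: The limit of $\|\Sigma^{1/2}(\widehat\beta-\beta_0)\|/(\sigma(p/n)^{1/3})$.

**Remarks 3.1**

**(i)** Least squares has squared error of order $\sigma^2p/n$. So for every $\alpha>1$ the asymptotic efficiency of LST is zero, and the root-$n$ statements of [ZZ22, Z22] fail in this range. With $\alpha=2$, LST is asymptotically less accurate than LMS.

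**(ii)** The jumps at $\pm\alpha q$ come from the trimming, and those at $\pm q$ come from the MAD. At $\alpha=1$ they sit at the same points and cancel. The theorem does not cover that value.

**(iii)** The LST result also holds for the slopes when an intercept is fitted. See the end of the proof of Lemma 3.1.

## 4 The penalized LST when $p>n$

**Estimation error and variable selection**

For a minimizer in (3), write $\widehat\varepsilon=\|\widehat\beta_\lambda-\beta_0\|/\sigma$, and let $\widehat N$ be the number of nonzero coordinates of $\widehat\beta_\lambda$.

**Theorem 4.1** Fix $\alpha>1$. In model (1) let $\Sigma=I_p$ and $p\ge2n$. Let $\beta_0$ have $k$ nonzero coordinates, each of size at least $\sigma/\sqrt k$, where $k/\log n\to\infty$ and $k\log^4p\le n$. There is $c=c(\alpha)>0$ such that, with probability tending to one, the following hold simultaneously for all $\lambda>0$ and all minimizers.

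(i) $\displaystyle \widehat\varepsilon\ge c\Big(\frac{k}{n\log^2p}\Big)^{1/3}$.

(ii) If $\widehat\varepsilon\le c$, then $\displaystyle \widehat N+k\ge\frac{c\,k}{\widehat\varepsilon^{\,2}\log p}$.

**Proof:** given in the Appendix. ∎

**Remarks 4.1**

**(i)** The ordinary lasso attains $\widehat\varepsilon=O_P(\sqrt{k\log p/n})$ [BRT09]. The bound in (i) is of larger order as soon as $k\log^7p=o(n)$. Since it holds for all $\lambda$ at once, it covers cross-validation and even an oracle choice.

**(ii)** By (ii), any tuning with $\widehat\varepsilon^{\,2}\log p\to0$ has $\widehat N/k\to\infty$. The proportion of irrelevant variables among those selected then tends to one.

**(iii)** The cause is that pushing a residual just past the cutoff removes its whole square from $Q$. A small penalty lets irrelevant variables do this pushing. A penalty large enough to restrain them shrinks the true coefficients too much.

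## 5 Concluding discussions

For $\alpha>1$, depth trimmed regression belongs with LMS among the cube-root estimators. In growing dimension these estimators obey a simpler law than in fixed dimension: the error has an asymptotically deterministic length, and its contrasts are normal.

**Scope.** The theorems concern the estimators as defined by their objectives. The approximate algorithms of [ZZ22, Z23] need not reach the minimum and may behave differently, so their simulation results are not contradicted. Theorem 4.1 gives lower bounds only. We have not proved a matching upper bound for (3), nor treated an added ridge term.

**Open problems.** Besides these two gaps, it would be useful to extend Theorem 2.1 to non-Gaussian designs, to treat $p$ proportional to $n$, and to describe the transition when $\alpha$ tends to one with $n$.

## Appendix: proofs of main results

We use two standard bounds repeatedly. First, Dudley's entropy bound gives, for $0<\eta\le R$,
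$$E\sup\big\{|B_p(s)-B_p(t)|:\ \|s\|,\|t\|\le R,\ \|s-t\|\le\eta\big\}\le C\sqrt{p\eta\log(3R/\eta)}.\tag{A.1}$$
In particular $m_p\le C$.

Second, let a class of sets have shatter coefficient $\mathcal S(2n)$, and let $P_n$ be the empirical measure. The relative Vapnik–Chervonenkis inequality [BBL05, Theorem 5.1] implies that, with probability at least $1-\eta$, every set $\mathcal A$ in the class satisfies
$$|P_n\mathcal A-P\mathcal A|\le C\big(\sqrt{w\,P\mathcal A}+w\big),\qquad w=n^{-1}\log\big(8\mathcal S(2n)/\eta\big).\tag{A.2}$$

For Sections 2 and 3, apply (A.2) to intersections of two open or closed half-spaces of $\mathbb R^{p+1}$, with $\eta=e^{-\Lambda}$. Then $w\le C\delta^3\Lambda$. Call the resulting event $\mathcal E$, so that $P(\mathcal E)\to1$. Since $f$ is bounded, on $\mathcal E$
$$|E_n(\theta,b)-E_n(\tilde\theta,\tilde b)|\le C\Big(\sqrt{(\|\theta-\tilde\theta\|+|b-\tilde b|)\,\delta^3\Lambda}+\delta^3\Lambda\Big).\tag{A.3}$$
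Note that $\Lambda=3\log(1/\delta)$, so any power of $\Lambda$ is negligible against a positive power of $1/\delta$.

### Proof of Lemma 2.1

We use the following form of [CS17, Theorem 1]; see also [JT17]. Let $\xi_K(u)=\sum_{j=2}^Ka_ju^j$ with $a_j>0$. Let $H_p$ be the centered Gaussian process on the unit sphere of $\mathbb R^p$ with covariance $\xi_K(s't)$. Then for $h\ge0$,
$$\lim_{p\to\infty}E\max_{\|t\|=1}\big(p^{-1/2}H_p(t)+ht_1\big)=\inf_g\ \frac12\Big\{h^2g(0)+\int_0^1\Big(\xi_K''g+\frac1g\Big)du\Big\}.\tag{A.4}$$
The infimum is over positive, continuous, nonincreasing, concave functions $g$ on $[0,1]$.

*Step 1: truncation.* On the unit sphere $B_p$ has covariance $\xi(s't)$, where
$$\xi(u)=1-\sqrt{(1-u)/2}=\sum_{j\ge0}a_ju^j,\qquad a_j>0,\quad\sum_j a_j=1 .$$
So $B_p$ is distributed there as a sum of four independent terms: a random constant, a linear term $\sqrt{a_1}\,Z't$ with $Z\sim N(0,I_p)$, the process $H_p$, and a remainder.

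The increments of the remainder have variance at most $\min(\|s-t\|,4\sum_{j>K}a_j)$. By Dudley's bound its expected maximum is at most $\eta_K\sqrt p$, where $\eta_K\to0$ as $K\to\infty$. By rotation invariance and $\|Z\|/\sqrt p\to1$ in $L^1$, the linear term acts as a field $h=\sqrt{a_1}$.

Let $\Gamma_K$ be the value of (A.4) with $h^2=a_1=\xi'(0)$. It follows that $p^{-1/2}E\max_{\|t\|=1}B_p(t)\to\lim_K\Gamma_K$.

*Step 2: the variational problem.* We have
$$\xi'(u)=2^{-3/2}(1-u)^{-1/2},\qquad \xi''(u)=2^{-5/2}(1-u)^{-3/2}.$$
Put $u_0=2/3$ and $\gamma=\xi''(u_0)^{1/2}$. Then $\xi'(u_0)=u_0\gamma^2$, and
$$\Gamma:=u_0\gamma+\int_{u_0}^1\sqrt{\xi''}\,du=2^{-5/4}3^{-1/4}(2+4)=(27/2)^{1/4}.$$

The function $g_*(u)=\xi''(\max(u,u_0))^{-1/2}$ is nonincreasing and concave. Insert $g_*+\eta$ in (A.4), let $\eta\downarrow0$, and use $\xi_K''\le\xi''$. This gives $\Gamma_K\le\Gamma$.

For the converse, note that $R(u)=\xi'(u)-\gamma^2u$ decreases on $[0,u_0]$ from $a_1$ to $0$. Since $1/g\ge2\gamma-\gamma^2g$, every admissible $g$ satisfies
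$$a_1g(0)+\int_0^{u_0}\Big(\xi''g+\frac1g\Big)\ge2u_0\gamma+R(0)g(0)+\int_0^{u_0}R'g=2u_0\gamma-\int_0^{u_0}Rg'\ge2u_0\gamma .$$
Beyond $u_0$ use $\xi''g+1/g\ge2\sqrt{\xi''}$. On each interval $[0,u_1]$ with $u_0<u_1<1$, the ratio $\xi_K''/\xi''$ tends to one uniformly. Therefore
$$\liminf_K\Gamma_K\ge u_0\gamma+\int_{u_0}^{u_1}\sqrt{\xi''}\,du .$$
Letting $u_1\uparrow1$ gives $\Gamma_K\to\Gamma$.

*Step 3: from the sphere to the ball.* The maximum of $B_p$ over the sphere of radius $r\le1$ has variance at most one. By scaling, its mean is $\sqrt r$ times the mean for the unit sphere. So the expected maximum over the spheres of radii $1/J,2/J,\dots,1$ exceeds that over the unit sphere by at most $\sqrt J$. By (A.1), the rest of the ball adds at most $C\sqrt{p\log(3J)/J}$. Divide by $\sqrt p$, let $p\to\infty$, and then let $J\to\infty$. ∎

### Proof of Lemma 2.2

**(i)** On $\mathcal E$, (A.3) bounds the difference by $C(\Lambda^{-1/2}+\delta\Lambda)$.

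**(ii)** Write $-Y_n(t)=\sum_i\zeta_i(t)$, where the $\zeta_i$ are independent copies of
$$\zeta(t)=-\frac{\delta}{p}\,(g_t-Eg_t),\qquad g_t=\sum_jJ_j\big[1(e\le b_j+\delta x't)-1(e\le b_j)\big].$$
Here we used $\delta^{-2}/n=\delta/p$. Thus $|\zeta(t)|\le C\delta/p$.

Put $u=\delta x's$ and $\tilde u=\delta x't$. Given $x$, the difference $g_s-g_t$ is, up to sign, the sum over $j$ of $J_j$ times the indicator that $e-b_j$ lies between $u$ and $\tilde u$. Hence
$$E\big[(g_s-g_t)^2\mid x\big]=|u-\tilde u|\sum_jJ_j^2f(b_j)+O(u^2+\tilde u^2).$$
When the intervals are disjoint, this holds because $f$ is Lipschitz. Otherwise $|u-\tilde u|\ge c$ and it is trivial. Also $|E(g_s-g_t)|\le C\delta\Lambda$. Therefore, for $\|s\|,\|t\|\le\Lambda$,
$$E\big(\zeta(s)-\zeta(t)\big)^2=\frac{v\|s-t\|+O(\delta\Lambda^2)}{np}.\tag{A.5}$$

Let $a=p\Lambda^2$ and
$$F(z)=a^{-1}\log\sum_{t\in\mathcal N_r}e^{az(t)},$$
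so that $0\le F(z)-\max_{\mathcal N_r}z\le C/\Lambda$. We replace the $\zeta_i$, one at a time, by independent copies of $\sqrt{v/(np)}\,B_p$.

Consider one replacement. Let $z$ be the sum of the other $n-1$ terms, and let $\langle\cdot\rangle$ denote the average over $\mathcal N_r$ with weights proportional to $e^{az(t)}$. Let $U$ be $a$ times the term being removed, or $a$ times the term being inserted. In both cases $U$ is centered and independent of $z$, and
$$F(z+U/a)-F(z)=a^{-1}K(1),\qquad K(u)=\log\langle e^{uU}\rangle .$$
We have $K(0)=0$ and $EK'(0)=0$. Moreover
$$K''(0)=\tfrac12\big\langle(U(s)-U(t))^2\big\rangle,$$
with $s$ and $t$ drawn independently from the weights. By (A.5), the two values of $EK''(0)$ differ by at most $Ca^2\delta\Lambda^2/(np)$.

The derivative $K'''(u)$ is a third central moment under the tilted weights. Jensen's inequality gives $\langle e^{uU}\rangle^{-1}\le\langle e^{-uU}\rangle$, so for $0\le u\le1$
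$$|K'''(u)|\le8\,\big\langle|U|^3e^{|U|}\big\rangle\,\big\langle e^{|U|}\big\rangle.\tag{A.6}$$
In both cases $EU(t)^2\le\omega^2:=Ca^2\Lambda/(np)=C\delta^3\Lambda^5$.

For the empirical term, $|U|\le C\delta\Lambda^2$, so the right side of (A.6) has mean at most $C\delta\Lambda^2\omega^2$. For the Gaussian term, the Cauchy–Schwarz and Jensen inequalities bound that mean by
$$8\max_t\big(EU(t)^6e^{2|U(t)|}\big)^{1/2}\max_t\big(Ee^{2|U(t)|}\big)^{1/2}\le C\omega^3\le C\delta\Lambda^2\omega^2 .$$

By Taylor's formula, the $n$ replacements together change $EF$ by at most
$$C\,\frac na\cdot\frac{a^2\delta\Lambda^3}{np}=C\delta\Lambda^5\to0 .$$
Thus $EM_n(r)=\sqrt{v/p}\;E\max_{\mathcal N_r}B_p+o(1)$. By (A.1) and Brownian scaling this equals $m_p\sqrt{vr}+o(1)$.

**(iii)** Let $Z$ be a maximum of sums of i.i.d. centered variables bounded by $b$. Then $\mathrm{Var}\,Z$ is at most $2b\,EZ$ plus the largest variance of one of the sums [BLM13, Theorem 11.10]. Apply this with $b=C\delta/p$, using (A.5) and (ii). ∎

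### Proof of Theorem 2.1

A minimizer is arbitrarily close to members of its minimizing sequence. So we may assume $C_n(\widehat\theta)\le\inf C_n+o_P(\delta^2)$. Put $\widehat t=\widehat\theta/\delta$.

*Tightness.* Outside an event of probability $o(1)$, (J1) gives $\|\widehat t\|\le\Lambda$. Outside another such event, (J2) and Lemma 2.2(i) show that $r/2<\|\widehat t\|\le r$ implies $M_n(r)\ge\kappa r^2/4-1$.

Now $M_n(r)\ge0$, and $EM_n(r)\le C\sqrt r$ for $r\ge1$. Sum Markov's inequality over the radii $r=2^{-j}\Lambda$ exceeding a large $r_0$. This gives
$$P(\|\widehat t\|>r_0)\le Cr_0^{-3/2}+o(1).$$

**(i)** Let $p$ be fixed. For $\|t\|\le R$, the functions $\delta^{-1/2}g_t$ are fixed linear combinations of half-space indicators, so their uniform entropy is bounded independently of $n$. They have the envelope
$$\delta^{-1/2}\sum_j|J_j|\,1\big(|e-b_j|\le\delta R\|x\|\big),$$
which has bounded second moment and is $o(\sqrt n)$. Their squared increments have mean at most $C\|s-t\|$.

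The central limit theorem for changing classes [VW96, Theorem 2.11.22] and (A.5) now show that $Y_n$ converges weakly to $\sqrt{v/p}\,B_p$ on compact sets. The process $\kappa\|t\|^2+\sqrt{v/p}\,B_p(t)$ has a unique minimizer almost surely, and $\widehat t$ converges to it in distribution [KP90, Lemmas 2.5–2.6 and Theorem 2.7].

By scaling, that minimizer has the law of $p^{-1/3}A\,T_p$. Finally, $T_p\ne0$ because $\|t\|^2+B_p(t)$ takes negative values near zero along any fixed line.

**(ii)** By Lemmas 2.1 and 2.2, for each fixed $r$,
$$\sup_{\|t\|\le r}(-Y_n(t))\to m_\infty\sqrt{vr}\qquad\text{in probability.}$$
The left side is monotone in $r$ and the limit is continuous, so the convergence is uniform on bounded intervals.

Let $\psi(r)=\kappa r^2-m_\infty\sqrt{vr}$. Its unique minimizer $r_*$ satisfies
$$r_*^3=\frac{m_\infty^2\,v}{16\kappa^2}=\Big(\frac38\Big)^{3/2}A^3 .$$
By (J2) and tightness, the normalized criterion at $\widehat t$ is at least $\psi(\|\widehat t\|)-o_P(1)$. Its infimum over the ball of radius $r_*$ is at most $\psi(r_*)+o_P(1)$. Hence $\psi(\|\widehat t\|)\le\psi(r_*)+o_P(1)$, and $\|\widehat t\|\to r_*$ in probability. ∎

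### Proof of Lemma 3.1

We work on $\mathcal E$. Put $\tau=(1+\|\theta\|^2)^{1/2}$ and $z_\theta=(e-X\theta)/\tau$, a standard normal vector for each fixed $\theta$. Let $\Phi+H_\theta$ be its empirical distribution function, so that $H_\theta(u)=E_n(\theta,\tau u)$.

By (A.2), uniformly in $\theta\in\mathbb R^p$,
$$\|H_\theta\|_\infty\le D:=C\delta^{3/2}\Lambda^{1/2}.$$
Also by (A.2), the oscillation of $H_\theta$ over any interval of length $O(D)$, jumps included, is $O(\omega)$, where now
$$\omega=\delta^{9/4}\Lambda^{3/4}=o(\delta^2).$$
Note that $D^2=O(\omega)$.

*Linearization.* Let $m$ and $s$ be the median and MAD of $z_\theta$. Then $m=O(D)$ and $s=q+O(D)$. The interval $[m-s,m+s]$ has empirical mass $\frac12+O(\omega)$. By the symmetry of $\phi$, its normal mass is $\frac12+2\phi(q)(s-q)+O(D^2)$. Hence
$$s-q=-\frac{H_\theta(q)-H_\theta(-q)}{2\phi(q)}+O(\omega).\tag{A.7}$$
The same argument with $m=0$ gives (A.7) with $Q_{lms}(z_\theta)$ in place of $s$.

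Next, $Q(z_\theta)=\int_{[m-\alpha s,\,m+\alpha s]}u^2\,d(\Phi+H_\theta)$. Expand the normal part and integrate the other by parts:
$$\begin{aligned}Q(z_\theta)={}&\kappa_\alpha+2\alpha^3q^2\phi(\alpha q)(s-q)+(\alpha q)^2\big[H_\theta(\alpha q)-H_\theta(-\alpha q)\big]\\&-2\int_{-\alpha q}^{\alpha q}uH_\theta(u)\,du+O(\omega).\end{aligned}\tag{A.8}$$
Substituting (A.7) produces the jumps stated in the lemma. By homogeneity,
$$\begin{aligned}Q(e-X\theta)-Q(e)&=\|\theta\|^2Q(z_\theta)+Q(z_\theta)-Q(z_0),\\ Q_{lms}(e-X\theta)-Q_{lms}(e)&=(\tau-1)Q_{lms}(z_\theta)+Q_{lms}(z_\theta)-Q_{lms}(z_0).\end{aligned}\tag{A.9}$$

*Condition (J1).* Put $d=\min(\|\theta\|,1)$. By (A.3), (A.7) and (A.8), both differences in (A.9) are at least
$$cd^2-C\sqrt{d\,\delta^3\Lambda}-o(\delta^2).$$
This exceeds $\delta^2$ whenever $d\geq\delta\Lambda$ and $n$ is large.

*Condition (J2).* Let $\|\theta\|\le\delta\Lambda$. The first terms on the right of (A.9) are $\kappa_\alpha\|\theta\|^2+o(\delta^2)$ and $\frac q2\|\theta\|^2+o(\delta^2)$. Since $\tau-1\le\delta^2\Lambda^2$, (A.3) allows us to replace $H_\theta(u)$ by $E_n(\theta,u)$ for $|u|\le\alpha q$, with error $o(\delta^2)$. The jump terms then add up to $\delta^2Y_n(\theta/\delta)$.

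The remaining integral term equals $(P_n-P)[\chi(e-x'\theta)-\chi(e)]$, where
$$\chi(r)=-2\int_{-\alpha q}^{\alpha q}u\,1(r\le u)\,du$$
is Lipschitz. By symmetrization and the contraction principle, its absolute value has expected supremum at most $C\delta\Lambda\sqrt{p/n}=o(\delta^2)$. This proves (J2).

*An intercept.* Shifting all residuals does not change which of them LST retains. The retained entries of $z_\theta$ have mean $O(D)$. So minimizing over a shift lowers $Q(z_\theta)$ by $O(D^2)$, which is absorbed in the remainder of (A.8). ∎

### Proof of Theorem 4.1

By scaling, take $\sigma=1$. Let $S$ be the support of $\beta_0$, and put
$$L=\log p,\qquad\widehat\theta=\widehat\beta_\lambda-\beta_0,\qquad\rho=\min\{1,\,1/(n\lambda^2)\}.$$
Let $\beta_\nu\to\widehat\beta_\lambda$ be a minimizing sequence. Let $\widehat r=e-X\widehat\theta$ have median $m$, MAD $s$ and empirical distribution function $\widehat F$. In this proof $D=\|\widehat F-\Phi\|_\infty$.

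For $z\in\mathbb R^p$, let $f_N(z)$ be the average of the $N$ largest values $|z_j|$. Put $t_N=Ef_N(Z)\le C\sqrt L$, where $Z\sim N(0,I_p)$.

**Step 0: five events.** The following hold with probability tending to one.

**(E1)** Every $d\in\mathbb R^n$ equals $X_{S^c}h$ for some $h$ with $\|h\|_1\le5\|d\|$.

The usual bound on the least singular value, with $p-k\ge(2-o(1))n$, gives $\|X_{S^c}'g\|_\infty\ge\|X_{S^c}'g\|/\sqrt{p-k}\ge\|g\|/5$ for all $g$. Then (E1) follows by duality. It is a simple form of the quotient property of [W10].

**(E2)** The matrix $(e,X_S)$ has operator norm at most $2\sqrt n$, and the empirical distribution function of $e$ is uniformly within $n^{-0.4}$ of $\Phi$.

**(E3)** For all $j,K\ge1$, every $j\times K$ submatrix of $X$ has operator norm at most $C\sqrt{(j+K)L}$.

This follows from Gaussian concentration and a union bound.

**(E4)** For all $K\ge1$, inequality (A.2) holds with $w=CKL/n$ for the sets $\{e-x'\theta\in\mathcal I\}$, where $\mathcal I$ is an interval and $\theta$ has at most $K$ nonzero coordinates.

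Indeed $\log\mathcal S(2n)\le CKL$ for this class, and we take $\eta=p^{-2}$ for each $K$.

**(E5)** For all $1\le N\le p$, all nonempty $I\subset\{1,\dots,n\}$ and all $G\in\mathbb R^n$,
$$\big|f_N(X'G)-t_N\|G\|\big|\le C\sqrt{L/N}\,\big(\sqrt{|I|}\,\|G\|+\sqrt n\,\|G_{I^c}\|\big).$$

To prove (E5), note that $f_N$ is a norm with $f_N(z)\le N^{-1/2}\|z\|$. For such a norm, the general matrix deviation inequality [V18, Theorem 11.1.5] states that
$$E\sup_{G\in T}|f_N(X'G)-Ef_N(X'G)|\le CN^{-1/2}E\sup_{G\in T}|g'G|,\qquad g\sim N(0,I_n).$$
Take for $T$ the set of $G$ with $\|G\|\le1$ and $\|G_{I^c}\|\le\sqrt{j/n}$ for some $I$ of size $j$. The right side is then at most $C\sqrt{jL/N}$. The supremum is an $N^{-1/2}$-Lipschitz function of $X$. Gaussian concentration, a union bound over $(j,N)$, and homogeneity give (E5).

We also need
$$t_N-t_{2N}\ge c/\sqrt L\qquad(1\le N\le p/2).\tag{A.10}$$
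Let $\zeta_1\ge\dots\ge\zeta_p$ be the ordered $|Z_j|$. The left side equals $(2N)^{-1}\sum_{j\le N}E(\zeta_j-\zeta_{j+N})$. The variables $\mathsf e_j=-\log(2-2\Phi(\zeta_j))$ are ordered standard exponentials. Since $\phi(u)/(1-\Phi(u))\le1+u$ for $u\ge0$,
$$\zeta_j-\zeta_{j+N}\ge(\mathsf e_j-\mathsf e_{j+N})/(1+\zeta_1).$$
By Rényi's representation, the numerator is at least $(2N)^{-1}$ times a sum of $N$ independent standard exponentials. So it exceeds $1/4$ with probability at least $1/2$. Also $P(\zeta_1>\sqrt{2\log(8p)})\le1/4$. This proves (A.10).

**Step 1: a large penalty causes a large error.** We show that, with probability tending to one,
$$\widehat\varepsilon\ge c\min(\lambda\sqrt k,1)\qquad\text{for all }\lambda\ge n^{-1/2}.\tag{A.11}$$

Condition on a matrix $X_{S^c}$ satisfying (E1), and define
$$V_\lambda(z)=\inf_h\big\{Q(z-X_{S^c}h)+\lambda\|h\|_1\big\}.$$
Although $Q$ is discontinuous, $V_\lambda$ is $5\lambda$-Lipschitz by (E1). Moreover $0\le V_\lambda(z)\le\|z\|^2/n$, and for $\tau\ge1$ the homogeneity of $Q$ gives
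$$V_\lambda(z)\le V_\lambda(\tau z)\le\tau^2V_\lambda(z).$$
The vector $\widehat\theta_S$ minimizes the continuous function
$$\Pi(u)=V_\lambda(e-X_Su)+\lambda\big(\|\beta_{0,S}+u\|_1-\|\beta_{0,S}\|_1\big).$$

Put $W(u)=V_\lambda\big((e-X_Su)/\sqrt{1+\|u\|^2}\big)$. On (E2) we have $0\le W\le4$.

The increments $W(u)-W(\tilde u)$ are sub-Gaussian with scale $5\lambda\|u-\tilde u\|$, by the following argument of Schechtman [S06]. The two arguments of $V_\lambda$ can be written as $z+z^*$ and $z-z^*$, where $z$ and $z^*$ are independent Gaussian vectors and $z^*$ has i.i.d. centered coordinates with standard deviation at most $\|u-\tilde u\|/2$. Given $z$, the increment is an odd $10\lambda$-Lipschitz function of $z^*$, so Gaussian concentration applies.

Set
$$\Delta=\tfrac1{32}\min(\lambda\sqrt k,1),\qquad u_*=-\Delta\,\mathrm{sign}(\beta_{0,S})/\sqrt k,\qquad \mu=\lambda\Delta\sqrt k.$$
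Choose $c_1\le1/8$ small. By the tail form of Dudley's bound, with probability at least $1-Ce^{-ck}$,
$$|W(u_*)-W(0)|\le\mu/8,\qquad\sup_{\|u\|\le c_1\Delta}|W(u)-W(0)|\le\mu/8.\tag{A.12}$$
Adding $u_*$ changes no sign of $\beta_{0,S}$, and $4\Delta^2\le\mu/8$. Hence, for $\|u\|\le c_1\Delta$,
$$\Pi(u_*)\le W(u_*)+4\Delta^2-\mu\le W(0)-\tfrac34\mu,\qquad\Pi(u)\ge W(u)-c_1\mu\ge W(0)-\tfrac14\mu .$$
So $\|\widehat\theta_S\|>c_1\Delta$.

To cover all $\lambda$, impose (A.12) on a geometric grid of ratio $1+n^{-3}$ in $[n^{-1/2},n]$. The union bound succeeds because $k/\log n\to\infty$. Between neighbouring grid points, $W$ changes by at most $4n^{-3}$ and the penalty term by a factor of at most $1+n^{-3}$. Neither change closes the gap $\mu/2\ge c/n$. For $\lambda>n$, (A.12) follows from $0\le W\le4$. This proves (A.11).

The remaining steps are deterministic on (E1)–(E5).

**Step 2: the estimator depletes a strip below the cutoff.** Let $\ell=c_2\rho$ and
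$$\mathcal I=(m+\alpha s-\ell,\ m+\alpha s).$$
Suppose $D\le D_0$. The middle order statistics of $\widehat r$ are then $O(D_0)$, and those of $|\widehat r-m|$ are $q+O(D_0)$. Since $\alpha>1$, we can choose the constants $D_0$ and $c_2$ so small that:

- $\mathcal I\subset[q,2\alpha q]$;
- each residual in $\mathcal I$ exceeds the middle order statistics of $\widehat r$;
- its deviation from $m$ exceeds the middle order statistics of $|\widehat r-m|$.

Suppose $j$ residuals lie in $\mathcal I$. For large $\nu$ these observations are retained at $\beta_\nu$. Increase their residuals by $2\ell$ and leave the others alone. The median and the MAD do not change, and these $j$ observations become trimmed. So $Q$ falls by at least $jq^2/n$. By (E1), the move costs at most $10\lambda\ell\sqrt j$ in penalty.

Since $\beta_\nu$ is a minimizing sequence, $jq^2/n\le10\lambda\ell\sqrt j$. Thus
$$\widehat F(\mathcal I)=j/n\le Cn\lambda^2\ell^2\le Cc_2\ell .$$
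For $1\le\tau\le2$, the $N(0,\tau^2)$ probability $\Phi_\tau(\mathcal I)$ is at least $c\ell$. With $c_2$ small enough we conclude that
$$D\le D_0\quad\Longrightarrow\quad\widehat F(\mathcal I)\le\tfrac14\Phi_\tau(\mathcal I)\ \text{ for all }\tau\in[1,2].\tag{A.13}$$
Taking $\tau=1$, and noting that the case $D>D_0$ is immediate, we always have
$$D\ge c_3\rho.\tag{A.14}$$

**Step 3: an upper bound on the number of selected variables.** We show that
$$\widehat N\le CL^3nD.\tag{A.15}$$

First suppose $D<\min(D_0,c_3)$. Then $\rho<1$, so $\lambda^{-2}=n\rho\le CnD$. Let $I$ consist of the indices $i$ for which $\widehat r_i$ is a middle order statistic of $\widehat r$, or $|\widehat r_i-m|$ is a middle order statistic of $|\widehat r-m|$, or $|\widehat r_i-m|=\alpha s$. These residuals take at most eight values, and each atom of $\widehat F$ has mass at most $2D$. Hence $1\le|I|\le16nD$.

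Let $R$ be the set of indices outside $I$ that are retained at $\widehat\beta_\lambda$. If $X_Ih=0$, where $X_I$ denotes the rows in $I$, and if $h$ is small and $\nu$ large, then $\beta_\nu$ and $\beta_\nu+h$ give the same median, MAD and retained set. Letting $\nu\to\infty$, we see that $h=0$ locally minimizes the convex function
$$\frac1n\sum_{i\in R}(\widehat r_i-x_i'h)^2+\lambda\|\widehat\beta_\lambda+h\|_1\qquad\text{subject to }X_Ih=0 .$$
By the Lagrange condition there is $G\in\mathbb R^n$ with
$$X'G\in\lambda\,\partial\|\widehat\beta_\lambda\|_1,\qquad G_i=2\widehat r_i/n\ \ (i\in R),\qquad G_i=0\ \ (i\notin R\cup I).$$
The retained residuals are bounded, so $\sqrt n\,\|G_{I^c}\|\le C$.

We may assume $N:=\lfloor\widehat N/2\rfloor\ge1$. The vector $X'G$ has sup norm $\lambda$, attained in at least $2N$ coordinates. So $f_N(X'G)=f_{2N}(X'G)=\lambda$. By (E5) and (A.10),
$$\|G\|/\sqrt L\le C\sqrt{L/N}\,\big(\sqrt{|I|}\,\|G\|+1\big).\tag{A.16}$$
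If $N\le CL^2|I|$, then (A.15) holds. Otherwise (A.16) gives $\|G\|\le CL/\sqrt N$, and (E5) then gives $\lambda\le CL^{3/2}/\sqrt N$. So $N\le CL^3\lambda^{-2}$, and (A.15) holds again.

If instead $D\ge\min(D_0,c_3)$, repeat the argument with $I=\{1,\dots,n\}$. Then (A.16) holds without the term $1$. Since $G\neq0$, we get $N\le CL^2n\le CL^2nD$.

**Step 4: proof of (i).** Put $\rho_*=(kL^4/n)^{1/3}\le1$.

If $\rho<\rho_*$, then $\lambda>(n\rho_*)^{-1/2}\ge n^{-1/2}$. By (A.11),
$$\widehat\varepsilon\ge c\sqrt{k/(n\rho_*)}=c\big(k/(nL^2)\big)^{1/3}.$$

If $\rho\ge\rho_*$, then (A.14) gives $D\ge cn^{-1/3}$ and $k\le CnD$. By (A.15), $\widehat\theta$ has at most $CL^3nD$ nonzero coordinates. Apply (E3) with $j=\lfloor nD/4\rfloor$. It shows that fewer than $j$ of the displacements $|x_i'\widehat\theta|$ exceed $CL^2\widehat\varepsilon$. Comparing $\widehat F$ with the empirical distribution function of $e$, and using (E2), we obtain
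$$D\le D/4+CL^2\widehat\varepsilon+n^{-0.4}.$$
Hence $\widehat\varepsilon\ge cD/L^2\ge c\rho_*/L^2=c\big(k/(nL^2)\big)^{1/3}$.

**Step 5: proof of (ii).** Let $K=\widehat N+k$ and $\tau^2=1+\widehat\varepsilon^{\,2}$. Suppose that $\widehat\varepsilon\le c_4$ and $KL\le c_4n\rho$ for a small constant $c_4$.

By (E4), $D\le C\sqrt{c_4}\le D_0$. The interval $\mathcal I$ of Step 2 has $\Phi_\tau(\mathcal I)\ge c\rho$, so (E4) also gives $\widehat F(\mathcal I)\ge\frac12\Phi_\tau(\mathcal I)$. This contradicts (A.13). Therefore $\widehat\varepsilon\le c_4$ implies
$$K\ge c_4\min(n,\lambda^{-2})/L .$$

If $\lambda\ge n^{-1/2}$ and $\widehat\varepsilon$ is below a small constant, (A.11) gives $\lambda^{-2}\ge ck/\widehat\varepsilon^{\,2}$. If $\lambda<n^{-1/2}$, part (i) and $kL^4\le n$ give $n\ge ck/\widehat\varepsilon^{\,2}$. In both cases (ii) follows. ∎
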